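\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert #1\rvert_{\T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sinc}{sinc}

\title{On Cartesian line sampling without the super-resolution factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of $x\in\C^{N\times N}$ from horizontal and vertical lines of its Fourier transform by anisotropic total variation minimization. Suppose that, up to a model error, each row and column of $x$ has at most $s$ jumps, at least $2N/M$ pixels apart. Poon proved error bounds in this setting which carry the factor $(N/M)^2$. We show that $O(s\log M)$ suitably chosen lines remove this factor entirely from the $\ell^2$ error of the gradient. More generally, $O(s(\log M+1/\gamma))$ lines remove it from the $\ell^p$ error of the gradient for $p\ge 1/(1-\gamma)$, and reduce it to $(N/M)^\gamma$ for the total variation error and the $\ell^2$ error of the image. The number of lines depends neither on $N$ nor on the number of distinct rows and columns, and it is optimal for the total variation error when $s\le\sqrt M$. We also give nine explicit frequency bands in each direction which remove the factor from the $\ell^2$ error of the gradient for all such images at once.
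\end{abstract}

\section{Introduction}

Since the work of Cand\`es, Romberg and Tao \cite{CRT}, total variation regularization has been a standard way to reconstruct an image with sparse gradient from few Fourier coefficients. In Magnetic Resonance Imaging the coefficients are acquired a line at a time, so the cost of a scan is the number of lines. Poon \cite{Poon16} showed that, when the edges of the image are separated, this number can be bounded in terms of the structure of the image instead of its size. We recall her result in the notation of Sections \ref{sec:notation} and \ref{sec:key}, where $\sigma$ is the model error and $\eta$ is the noise level. As in the one dimensional results behind it, we measure separation cyclically and take the band to be $\{-M_i,\dots,M_i\}$.

\begin{theorem}[Poon \cite{Poon16}]\label{thm:poon}
Let $(\Delta_1,\Delta_2)$ be admissible. Suppose that the signs of $\tilde D_1x$ on $\Delta_1$ form $T_1$ distinct columns, that the signs of $\tilde D_2x$ on $\Delta_2$ form $T_2$ distinct rows, and that $s_i\log(T_is_i/\epsilon)\ge\log(T_iM_i/\epsilon)$. Let $\Omega_i$ consist of
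\[
m_i\gtrsim s_i\log(T_is_i/\epsilon)\log(T_iM_i/\epsilon)
\]
uniformly random frequencies of the band, and put $m_0=\min\{m_1,m_2\}$. With probability at least $1-\epsilon$, every solution $\hat x$ of \eqref{eq:tv} satisfies
\[
\nm{\tilde D(x-\hat x)}_2\lesssim \frac{N^2}{M_0^2}\Big(\sigma+\frac{\eta}{\sqrt{m_0N}}\Big),\qquad
\nm{x-\hat x}_2\lesssim \frac{N^2}{M_0^2}\sqrt s\,\Big(\sigma+\frac{\eta}{\sqrt{m_0}}\Big).
\]
If both bands are fully sampled, the bounds hold with probability one.
\end{theorem}

The resolution $N$ still enters this statement in two ways.

\paragraph{1. The super-resolution factor.} Both bounds multiply the model error by $N^2/M_0^2$, so they lose their content as the grid is refined. The usual guarantees of compressed sensing have no such factor, but their sample size grows with $N$. It is natural to ask whether the number of lines and the error constant can both be independent of $N$.

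\paragraph{2. The number of distinct rows and columns.} A single slanted edge makes $T_1$ and $T_2$ of order $N$. Theorem \ref{thm:poon} then asks for about $s\log^2N$ random lines, or for the whole band.

\subsection{This paper's contribution}

We keep the class of images and the convex program of Theorem \ref{thm:poon}, and change only the positions of the lines. With $O(s_i\log(2sM_i/\epsilon))$ lines in direction $i$ we prove
\[
\nm{\tilde D(x-\hat x)}_2\lesssim\sigma+\eta,\qquad \nm{x-\hat x}_2\lesssim (N/M_0)^\gamma(\sigma+\eta),
\]
where $\gamma>0$ can be made as small as desired at the cost of $O(s_i/\gamma)$ further lines. Moving the lines is unavoidable: from lines in a fixed band, no reconstruction method achieves the first bound. That bound is also specific to images, since its analogue for one dimensional signals needs a number of samples growing with $N$. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

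\subsection{Related works -- super-resolution and sparse Fourier transforms}

The squared super-resolution factor comes from the analysis of Cand\`es and Fernandez-Granda \cite{CF14,CF13}. Tang et al.\ \cite{TBSR} subsampled the band under a random sign assumption, and Poon, Keriven and Peyr\'e \cite{PKP} later dispensed with random signs. The one dimensional version of Theorem \ref{thm:poon} is in \cite{Poon15}. For Fourier data on the circle these works use band limited certificates, whose modulus one pixel away from the support is $1-O(M^2/N^2)$. Bounds for total variation minimization with no polynomial loss in $N$ are given in \cite{NW,KW,Poon15,ADX}, and line sampling with wavelet regularization is treated in \cite{BBW}. In those results the sample size involves powers of $\log N$. We are not aware of an earlier bound for this problem in which both the number of lines and the error constant are independent of $N$.

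Several of our tools are borrowed. Randomly dilated progressions and their translates are the basic sampling sets of sparse Fourier transforms \cite{HIKP,PS}. Rounds with fewer buckets and more repetitions were used by Kapralov \cite{Kap} to estimate $s$ coefficients from $O(s)$ Fourier samples. Proposition \ref{prop:block} combines this scheme with the golfing iteration of Gross \cite{Gross} to obtain Hermite interpolation with pointwise control. The badly approximable numbers in Theorem \ref{thm:det} go back to Perron \cite{Perron}. Theorem \ref{thm:lower}(i) adapts the lower bound of Do Ba et al.\ \cite{DIPW}, using channel capacity as in \cite{PW}. The reduction to certificates for single rows and columns is from \cite{Poon16}. The main new steps are the modulated certificates of Lemma \ref{lem:mod}, and the two arguments coupling rows with columns in Proposition \ref{prop:dual} and Lemma \ref{lem:patterns}.

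\subsection{Notation}\label{sec:notation}

Pixels and frequencies are indexed by $\Z_N=\Z/N\Z$. Let $\T=\mathbb R/\Z$ and $e(y)=e^{2\pi iy}$, and let $\tn y$ be the distance from $y$ to $\Z$. The pixel $k$ is identified with $k/N\in\T$. For $f\in\C^N$ and $z\in\C^{N\times N}$ put
\begin{gather*}
(Af)_n=\sum_kf_k\,e(-kn/N),\qquad (\tilde Az)_{n_1,n_2}=\sum_{k,j}z_{k,j}\,e(-(kn_1+jn_2)/N),\\
(Df)_k=f_k-f_{k-1},\qquad (\tilde D_1z)_{k,j}=z_{k,j}-z_{k-1,j},\qquad (\tilde D_2z)_{k,j}=z_{k,j}-z_{k,j-1}.
\end{gather*}
The spectrum of $f$ is the support of $Af$. We write $\tilde Dz=(\tilde D_1z,\tilde D_2z)$ and $\nm z_{TV}=\nm{\tilde Dz}_1$. All $\ell^p$ norms are entrywise and unnormalized, and $P_S$ is the coordinate projection onto $S$.

Given $\Omega_1,\Omega_2\subset\Z_N$, let $\Omega=(\Omega_1\times\Z_N)\cup(\Z_N\times\Omega_2)$. The data $\xi$ satisfy $\nm{P_\Omega\tilde Ax-\xi}_2\le\eta$, and $\hat x$ denotes any solution of
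\begin{equation}\label{eq:tv}
\min_{z\in\C^{N\times N}}\nm z_{TV}\quad\text{subject to}\quad\nm{P_\Omega\tilde Az-\xi}_2\le\eta .
\end{equation}
In \cite{Poon16} the noise level is written $\eta=\delta\sqrt{|\Omega|}$.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are positive and absolute. We often use Bernstein's inequality: $\nm{g'}_\infty\le2\pi n\nm g_\infty$ for a trigonometric polynomial $g$ of degree $n$.

\section{Key concepts}\label{sec:key}

Fix integers $1\le s_i\le M_i\le N$ for $i=1,2$, and put
\[
s=\max\{s_1,s_2\},\qquad M_0=\min\{M_1,M_2\},\qquad R=N/M_0 .
\]
In statements about one direction only we drop the index $i$, and then $R=N/M$.

\begin{definition}[Sparsity and separation]
A set $S\subset\T$ is \emph{$(s,M)$-sparse} if it has at most $s$ points and their mutual distances are at least $2/M$. A pair of sets $\Delta_1,\Delta_2\subset\Z_N^2$ is \emph{admissible} if each column $\{k:(k,j)\in\Delta_1\}$ is $(s_1,M_1)$-sparse and each row $\{j:(k,j)\in\Delta_2\}$ is $(s_2,M_2)$-sparse. The \emph{model error} of $x$ is
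\[
\sigma=\nm{P_{\Delta_1^c}\tilde D_1x}_1+\nm{P_{\Delta_2^c}\tilde D_2x}_1 .
\]
\end{definition}

In proving upper bounds we assume that no column of $\Delta_1$ and no row of $\Delta_2$ is empty. Adding a point to an empty one does not increase $\sigma$.

\begin{definition}[Certified sets]\label{def:cert}
Let $F\ge M$, $K\ge1$ and $0<\gamma\le1/2$. Let $S\subset\Z_N$ be nonempty, with points at least $N/M$ pixels apart. For $k\in\Z_N$ let $t(k)$ be a nearest point of $S$, let $d(k)$ be its distance from $k$ in pixels, and put
\[
v(k)=\min\{1,Fd(k)/N\}^2,\qquad w(k)=\min\{d(k),N/M\}^{-\gamma}\quad(k\notin S),
\]
with $v=w=0$ on $S$. A set $\Gamma\subset\Z_N$ containing $0$ \emph{certifies} $S$, with parameters $(M,F,\gamma,K)$, if for every $\theta\in\C^S$ with unimodular entries there are $\rho,\tau\in\C^N$ such that
\begin{itemize}
\item[(i)] both have spectrum in $\Gamma$, and the spectrum of $\rho$ lies in $[-7F,7F]$ modulo $N$;
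\item[(ii)] $\rho=\tau=\theta$ on $S$;
\item[(iii)] $|\rho_k|\le1-v(k)/K$, \ $|\rho_k-\theta_{t(k)}|\le Kv(k)$ \ and \ $|\tau_k|\le1-w(k)/K$ for all $k$.
\end{itemize}
\end{definition}

The vector $\rho$ is the usual certificate of super-resolution. The vector $\tau$ is of a different kind: the margin required of it is largest next to the support, where the margin of $\rho$ is smallest.

\section{Main theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $\gamma\in(0,1/2]$. There are random sets $\Omega_1,\Omega_2\subset\Z_N$, with a distribution depending only on $N$, $\epsilon$, $\gamma$ and the $s_i,M_i$, such that
\begin{equation}\label{eq:count}
|\Omega_i|\lesssim s_i\Big(\log\frac{2sM_i}{\epsilon}+\frac1\gamma\Big),\qquad i=1,2,
\end{equation}
and the following holds. Let $x\in\C^{N\times N}$ and let $(\Delta_1,\Delta_2)$ be admissible. With probability at least $1-\epsilon$, for all $\eta$ and $\xi$ as above, every solution of \eqref{eq:tv} satisfies
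\begin{equation}\label{eq:err1}
\nm{\tilde D(x-\hat x)}_p+\nm{x-\hat x}_{2p}\lesssim\sigma+\big(\mu+R^\gamma N^{1/p-1}\big)\eta\lesssim\sigma+\eta,\qquad\frac1{1-\gamma}\le p\le2,
\end{equation}
and
\begin{equation}\label{eq:err2}
\nm{x-\hat x}_{TV}+\nm{x-\hat x}_2\lesssim R^\gamma(\sigma+\eta),
\end{equation}
where $\mu=\min\{1,\max_i\sqrt{s_i}\,M_i/N\}$.
\end{theorem}

The sets are constructed explicitly in Section \ref{sec:proof}. Each is a union of blocks of $O(s_i)$ frequencies, and each block is accompanied by two translates of itself. The counterpart of the fully sampled case of Theorem \ref{thm:poon} is deterministic.

\begin{theorem}\label{thm:det}
Let $q\ge4$ be an integer, let $M_1,M_2\ge128$, and let
\[
\Omega_i=\{-M_i,\dots,M_i\}+\big\{0,\ \pm\lfloor2^{r/(q+1)}N\rfloor:1\le r\le q\big\}\pmod N .
\]
Then \eqref{eq:err1} and \eqref{eq:err2} hold for all $x$ and all admissible pairs, with $\gamma=2/q$, with $\mu=\max_iM_i/N$, and with constants depending only on $q$. In particular, $9(2M_i+1)$ lines in direction $i$ give $\nm{\tilde D(x-\hat x)}_2\lesssim\sigma+\eta$.
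\end{theorem}

The next result limits what any choice of lines and any reconstruction method can achieve.

\begin{theorem}\label{thm:lower}
Let $s_1=s_2=s\ge2$ and $M_1=M_2=M$, with $2^{10}s\le M\le N$. Let $\Omega_1,\Omega_2$ be arbitrary random sets, and let $\hat x$ be any measurable function of $\Omega$ and $P_\Omega\tilde Ax$. Say that an estimate is \emph{valid} if, for each $x$ and each admissible pair, it holds with probability at least $3/4$.
\begin{itemize}
\item[(i)] If $|\Omega_1|+|\Omega_2|\le m$ and $\nm{x-\hat x}_{TV}\le\Lambda\sigma$ is valid, then $m\log(2+\Lambda)\gtrsim s\log(N/s)$.
\item[(ii)] If $\Omega_1,\Omega_2\subset\{-W,\dots,W\}$ with $W\ge1$, and $\nm{\tilde D(x-\hat x)}_2\le\Lambda\sigma$ is valid, then $1+\Lambda\gtrsim\sqrt N/W$.
\end{itemize}
\end{theorem}

\subsection{Remarks on the main result}

\paragraph{Removal of the factor $N^2/M_0^2$:} In the gradient bound, the coefficient of $\sigma$ falls from $R^2$ to a constant. In the image bound it falls from $R^2\sqrt s$ to $R^\gamma$. If all parameters but $N$ are fixed, the two coefficients of $\eta$ fall from order $N^{3/2}$ and $N^2$ to order $N^{\gamma-1/2}$ and $N^\gamma$. When $R$ is small, the coefficients of $\eta$ stated in Theorem \ref{thm:poon} can be smaller than ours, and we claim no gain in the noise term there. The choice $\gamma=1/(2+\log R)$ removes the factor from \eqref{eq:err2} as well, with $O(s_i\log(2N/\epsilon))$ lines.

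\paragraph{The number of lines:} For fixed $\gamma$, the count \eqref{eq:count} has one logarithm instead of two, and it does not involve $T_1$ or $T_2$. Suppose that some count $m$, independent of $N$, makes the total variation bound in \eqref{eq:err2} valid for all $N\ge M$. Theorem \ref{thm:lower}(i), applied with $N=M$ and with $N\to\infty$, gives
\[
m\gtrsim s\big(\log(M/s)+1/\gamma\big).
\]
Thus, in the setting of that theorem and for $\epsilon=1/4$, both terms of \eqref{eq:count} have the optimal order when $s\le\sqrt M$. Likewise, a bound on $\nm{\tilde D(x-\hat x)}_p$ in which neither the constant nor the number of lines depends on $N$ is possible exactly when $p>1$.

\paragraph{The role of the second dimension:} The proof of Theorem \ref{thm:lower}(i) with $s=2$ also applies to signals $f\in\C^N$. It shows that $\nm{D(f-\hat f)}_2\le\Lambda\nm{P_{S^c}Df}_1$ requires $m\log(2+\Lambda)\gtrsim\log N$ for $m$ samples. So \eqref{eq:err1} cannot be proved one column at a time. Informally, the errors that are hard to detect in a column are long ones, and a long error is seen by many rows.

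\section{Proof}\label{sec:proof}

We first show that the certificates of Definition \ref{def:cert} imply the error bounds. We then obtain $\tau$ from band limited interpolants by modulation, which proves Theorem \ref{thm:det}. For Theorem \ref{thm:main} we also need interpolants with only $O(s)$ frequencies, and a bound on the number of supports that have to be certified.

\subsection{From certificates to error bounds}

In this subsection the implied constants may depend on $K$.

\begin{lemma}\label{lem:1d}
Let $\Gamma$ certify $S$ with parameters $(M,F,\gamma,K)$. For $f\in\C^N$ put
\[
u=Df,\qquad\nu=\nm{P_\Gamma Af}_2,\qquad\mu=\min\{1,F/N\},\qquad E=\nm{P_{S^c}u}_1-\nm{P_Su}_1+100\mu\nu .
\]
Then $E\ge0$ and, for $1/(1-\gamma)\le p\le2$,
\begin{align}
\nm u_1+\nm f_\infty&\lesssim R^\gamma(E+\nu),\label{eq:1da}\\
\nm u_p^p+\nm f_\infty^p&\lesssim E\nm f_p^{p-1}+E^p+(R^\gamma\nu)^p.\label{eq:1db}
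\end{align}
\end{lemma}

\begin{proof}
We have $(Au)_n=(1-e(-n/N))(Af)_n$ and $\nm{A\rho}_2,\nm{A\tau}_2\le N$. By Parseval's identity, for any $\theta$,
\[
|\langle u,\rho\rangle|\le44\mu\nu,\qquad|\langle u,\tau\rangle|\le2\nu .
\]
Let $\delta=\nm{P_{S^c}u}_1-\nm{P_Su}_1$, and take $\theta_t$ to be the phase of $u_t$. Then $\nm{P_Su}_1\le|\langle u,\rho\rangle|+\sum_{k\notin S}|\rho_k||u_k|$, so $K^{-1}\sum_kv(k)|u_k|\le\delta+44\mu\nu$. In the same way $K^{-1}\sum_kw(k)|u_k|\le\delta+2\nu$. Hence $E\ge0$ and
\begin{equation}\label{eq:weighted}
\sum_kv(k)|u_k|+\mu\nu+|\delta|\lesssim E,\qquad\sum_kw(k)|u_k|\lesssim E+\nu .
\end{equation}
Now $w\ge R^{-\gamma}$ off $S$ and $\nm u_1=2\nm{P_{S^c}u}_1-\delta$. Since $0\in\Gamma$, the mean of $f$ has modulus at most $\nu/N$, so $\nm f_\infty\le\nm u_1+\nu/N$. This proves \eqref{eq:1da}. It also proves \eqref{eq:1db} if $\nu>E$, so assume from now on that $\nu\le E$.

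The arcs $I_t=\{k:t(k)=t\}$, $t\in S$, partition $\Z_N$. Put
\[
c_t=\sum_{k\in I_t}u_k,\qquad z_t=\sum_{k\in I_t}|u_k|,\qquad\delta_t=z_t-2|u_t|,\qquad a_t=|\delta_t|+\sum_{k\in I_t}w(k)|u_k| .
\]
Taking $\theta_t$ to be the phase of $c_t$ gives
\[
\sum_t|c_t|\le|\langle u,\rho\rangle|+K\sum_kv(k)|u_k|\lesssim E .
\]
Since $\delta_t\ge-|c_t|$ and $\sum_t\delta_t=\delta$, we get $\sum_t|\delta_t|\le\delta+2\sum_t|c_t|\lesssim E$. Together with \eqref{eq:weighted}, this yields $\sum_ta_t\lesssim E$.

We claim that, for every real $\ell\ge1$,
\begin{equation}\label{eq:tent}
z_t\lesssim\ell^{-1/p}\nm f_p+\ell^\gamma a_t .
\end{equation}
It suffices to treat integers $\ell$. If $\ell>R/2$, use $z_t=2\sum_{k\in I_t\setminus\{t\}}|u_k|-\delta_t\le2R^\gamma a_t$. If $\ell\le R/2$, consider the tent $\chi_k=(1-|k-t|/\ell)_+$, where $|k-t|$ is the cyclic distance. It is supported in $I_t$, and $D\chi$ has $2\ell$ nonzero entries, each of modulus $1/\ell$. Summation by parts and H\"older's inequality give $|\langle u,\chi\rangle|\le2\ell^{-1/p}\nm f_p$. Therefore
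\[
|u_t|\le|\langle u,\chi\rangle|+\sum_{0<|k-t|<\ell}|u_k|\le2\ell^{-1/p}\nm f_p+\ell^\gamma a_t,
\]
and \eqref{eq:tent} follows from $z_t=2|u_t|+\delta_t$.

If $a_t=0$ then $z_t=0$. Otherwise use $\gamma\le1-1/p$ and choose $\ell=\max\{1,\nm f_p/a_t\}$, which gives $z_t^p\lesssim a_t\nm f_p^{p-1}+a_t^p$. Summing over $t$,
\[
\nm u_p^p\le\sum_tz_t^p\lesssim E\nm f_p^{p-1}+E^p .
\]
Finally, any arc consists of whole arcs $I_t$ and parts of at most two others. So $\nm f_\infty\le2\max_tz_t+\sum_t|c_t|+\nu/N$, and \eqref{eq:1db} follows.
\end{proof}

\begin{proposition}[Dual certificates]\label{prop:dual}
Suppose that each column is assigned a set certified by $\Omega_1$, with parameters $(M_1,F_1,\gamma,K)$, and each row a set certified by $\Omega_2$, with parameters $(M_2,F_2,\gamma,K)$. Let $\sigma'$ be the $\ell^1$ norm of $\tilde D_1x$ off the column sets plus that of $\tilde D_2x$ off the row sets. Then \eqref{eq:err1} and \eqref{eq:err2} hold with $\sigma'$ in place of $\sigma$ and $\mu=\min\{1,\max_iF_i/N\}$.
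\end{proposition}

\begin{proof}
Let $h=\hat x-x$, and list its columns and rows as $f_1,\dots,f_{2N}$. Let $S_l$ be the set assigned to $f_l$, and let $\nu_l,E_l$ be as in Lemma \ref{lem:1d}. By Parseval's identity in the second variable, the sum of $N\nu_l^2$ over the columns equals $\nm{P_{\Omega_1\times\Z_N}\tilde Ah}_2^2\le4\eta^2$. The same bound holds for the rows. By H\"older's inequality,
\begin{equation}\label{eq:nu}
\Big(\sum_l\nu_l^p\Big)^{1/p}\le4N^{1/p-1}\eta,\qquad1\le p\le2 .
\end{equation}
Since $x$ is feasible, the triangle inequality gives
\[
0\ge\nm{\hat x}_{TV}-\nm x_{TV}\ge\sum_l\big(\nm{P_{S_l^c}Df_l}_1-\nm{P_{S_l}Df_l}_1\big)-2\sigma' .
\]
Hence $\mathcal E:=\sum_lE_l\lesssim\sigma'+\mu\eta$. Define
\[
Y_p=\Big(\sum_l\big(\nm{Df_l}_p^p+\nm{f_l}_\infty^p\big)\Big)^{1/p}.
\]
Each entry of $h$ is bounded both by the supremum norm of its row and by that of its column. Consequently
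\begin{equation}\label{eq:couple}
\nm{\tilde Dh}_p\le Y_p,\qquad\nm h_{2p}\le Y_p,\qquad\nm{f_l}_p\le Y_p\quad\text{for every }l .
\end{equation}
Summing \eqref{eq:1da} over $l$ gives $Y_1\lesssim R^\gamma(\sigma'+\eta)$, which proves \eqref{eq:err2}. Summing \eqref{eq:1db}, and using \eqref{eq:nu} and the last inequality in \eqref{eq:couple}, gives
\[
Y_p^p\lesssim\mathcal E\,Y_p^{p-1}+\mathcal E^p+\big(R^\gamma N^{1/p-1}\eta\big)^p .
\]
Whichever term on the right is largest, we obtain $Y_p\lesssim\mathcal E+R^\gamma N^{1/p-1}\eta$. This is the first inequality in \eqref{eq:err1}. The second holds because $R\le N$ and $\gamma\le1-1/p$.
\end{proof}

\subsection{Modulated certificates}

We write $\avg_r$ for the average over a finite index set $\mathcal G$.

\begin{lemma}\label{lem:mod}
Let $S,M,F,\gamma,v$ be as in Definition \ref{def:cert}. For $r\in\mathcal G$ let $\alpha_r\in\mathbb R$, and let $B_r\subset[-7F,7F]$ be a set of integers containing $0$. Suppose that for each unimodular $\theta\in\C^S$ there are vectors $\phi_r[\theta]$, with spectrum in $B_r$ modulo $N$, such that
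\begin{equation}\label{eq:H}
\big|\avg_r\phi_r[\theta]_k\big|\le1-c\,v(k),\qquad\avg_r\big|\phi_r[\theta^r]_k-\theta^r_{t(k)}\big|\le C\,v(k)
\end{equation}
for all $k$ and all unimodular $\theta$ and $\theta^r$, $r\in\mathcal G$. Suppose also that
\begin{equation}\label{eq:dioph}
\avg_r\tn{d\alpha_r}^2\ge c\,d^{-\gamma}\qquad\text{for all integers }d\ge1 .
\end{equation}
Then any set containing $\bigcup_r\big(B_r+\{0,\pm\lfloor N\alpha_r\rfloor\}\big)$ modulo $N$ certifies $S$, with $K$ depending only on $c$ and $C$.
\end{lemma}

\begin{proof}
The vector $\rho=\avg_r\phi_r[\theta]$ has the required properties. Put $\omega_r=\lfloor N\alpha_r\rfloor$ and $\theta_t^{r,\pm}=\theta_t\,e(\mp\omega_rt/N)$, and define
\[
\psi_k=\avg_r\frac12\sum_\pm e(\pm\omega_rk/N)\,\phi_r[\theta^{r,\pm}]_k .
\]
Fix $k$, and write $d=d(k)$, $v=v(k)$ and $z=\avg_r(1-\cos(2\pi d\omega_r/N))\in[0,2]$. By \eqref{eq:H},
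\[
|\psi_k-(1-z)\theta_{t(k)}|\le Cv,\qquad\text{and hence}\qquad|\rho_k+\psi_k|\le2-z+2Cv .
\]
Let $\lambda=\min\{1/4,c/(8C)\}$ and $\tau=(1-2\lambda)\rho+\lambda(\rho+\psi)$. Then $\tau$ has the required spectrum, equals $\theta$ on $S$, and satisfies
\[
|\tau_k|\le(1-2\lambda)(1-cv)+\lambda(2-z+2Cv)\le1-cv/4-\lambda z .
\]
We have $1-\cos2\pi y\ge8\tn y^2$, $\tn{d\alpha_r}\le\tn{d\omega_r/N}+d/N$ and $(d/N)^2\le v$. So \eqref{eq:dioph} gives $cd^{-\gamma}\le z/4+2v$ for $d\ge1$. Moreover $v=1$ when $d\ge N/M$. Thus $1-|\tau_k|$ is at least a constant multiple of $w(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We use the following result of Cand\`es and Fernandez-Granda \cite[Lemmas 2.4 and 2.5]{CF13}. Let $M\ge128$, let the points of $S\subset\T$ be at least $2/M$ apart, and let $\theta\in\C^S$ be unimodular. Then there is a trigonometric polynomial $\phi$ of degree at most $M$ such that, whenever $t\in S$ is nearest to $y$,
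\[
|\phi(y)|\le1-c\min\{1,M\tn{y-t}\}^2,\qquad|\phi(y)-\theta_t|\le C\min\{1,M\tn{y-t}\}^2 .
\]
Restricting $\phi$ to the grid gives \eqref{eq:H}, with $F=M$ and $B_r=\{-M,\dots,M\}$ for $1\le r\le q$.

Let $\alpha=2^{1/(q+1)}$ and $\alpha_r=\alpha^r$. We verify \eqref{eq:dioph} by the classical norm argument. Given $d\ge1$, let $n_r$ be the integer nearest to $d\alpha^r$ for $0\le r\le q$, and let $\beta=\max_r\tn{d\alpha^r}$. The algebraic integer $\sum_{r=0}^qn_r\alpha^{q-r}$ is positive and at most $C_qd$. Its images under the other $q$ embeddings of $\mathbb Q(\alpha)$ are
\[
\sum_{r=0}^qn_r(\zeta\alpha)^{q-r}=\sum_{r=0}^q(n_r-d\alpha^r)(\zeta\alpha)^{q-r},\qquad\zeta^{q+1}=1,\quad\zeta\ne1,
\]
and each has modulus at most $2q\beta$. Its norm is a nonzero integer, so $\beta\ge c_qd^{-1/q}$. This is \eqref{eq:dioph} with $\gamma=2/q$ and a constant depending on $q$.

By Lemma \ref{lem:mod}, $\Omega_1$ certifies every column of $\Delta_1$ and $\Omega_2$ certifies every row of $\Delta_2$. Proposition \ref{prop:dual} completes the proof.
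\end{proof}

\subsection{Interpolation with $O(s)$ frequencies}

Let $F\ge n\ge16$ be integers. Let $\Phi_n(y)=\big(\sin(\pi ny)/(n\sin\pi y)\big)^2$ be the normalized Fej\'er kernel, and let $\sinc y=\sin(\pi y)/(\pi y)$. A \emph{random kernel of order $n$} is
\[
\kappa(y)=\sum_{l\in\Z}\sinc^2(y+l)\,\Phi_n\big(\beta(y+l)\big),\qquad\beta\text{ uniform in }[F/n,2F/n].
\]
A point $t$ of a finite set $U\subset\T$ is \emph{isolated} in $U$ by $\kappa$ if $\sum_{t'\in U\setminus\{t\}}\kappa(t-t')\le1$.

\begin{lemma}\label{lem:kernel}
\begin{itemize}
\item[(i)] $\kappa$ is an even trigonometric polynomial with nonnegative coefficients, and $0\le\kappa\le\kappa(0)=1$. Each of its frequencies is at distance less than $1$ from some $j\beta$ with $|j|<n$. In particular its degree is at most $2F$.
\item[(ii)] $\E\kappa(y)\le4/n+(2F\tn y)^{-2}$ and $\E\kappa(y)\le1-c_0\min\{1,F\tn y\}^2$, with $c_0>0$ absolute.
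\item[(iii)] For every $y$, the sum of $\kappa(y-t)^2$ over the isolated points $t$ of $U$ is at most $2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The $k$th Fourier coefficient of $\kappa$ is $\sum_{|j|<n}n^{-1}(1-|j|/n)(1-|k-j\beta|)_+$. The remaining claims follow from $\sum_l\sinc^2(y+l)=1$, from $0\le\Phi_n\le1$ and from $\beta\ge1$.

(ii) For $z=y+l\ne0$, the variable $\beta|z|$ is uniform in $[b,2b]$, where $b=F|z|/n$. If $b\le1/4$, then $\Phi_n(\beta z)\le(2F|z|)^{-2}\le(2F\tn y)^{-2}$. If $b>1/4$, then $\E\Phi_n(\beta z)\le\lceil b\rceil/(bn)\le4/n$, because $\Phi_n$ has integral $1/n$ over a period. This proves the first bound, and hence the second when $F\tn y\ge1$. For $|y|<1/F$ we have $F|y|\le n\beta|y|\le2$, so
\[
1-\kappa(y)\ge\sinc^2(y)\big(1-\Phi_n(\beta y)\big)\gtrsim(Fy)^2 .
\]

(iii) By (i), there are unit vectors $V_y$ with $\kappa(y-t)=\langle V_y,V_t\rangle$. The Gram matrix of the $V_t$ with $t$ isolated has nonnegative entries and row sums at most $2$, so its norm is at most $2$. Therefore $\sum_t|\langle V_y,V_t\rangle|^2\le2$.
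\end{proof}

Write $J_yg=(g(y),g'(y)/F)$, and give $\C^2$ and $(\C^2)^S$ the maximum norm. For $\mathbf c=(\mathbf c^0,\mathbf c^1)\in\C^2$ define
\[
g_\kappa[\mathbf c](y)=\kappa(y)^3\Big(\mathbf c^0+\mathbf c^1\,\frac{\sin2\pi Fy}{2\pi}\Big).
\]
Since $|\kappa'|\le4\pi F$,
\begin{equation}\label{eq:g}
J_0g_\kappa[\mathbf c]=\mathbf c,\qquad|g_\kappa[\mathbf c](y)|\le2\nm{\mathbf c}\kappa(y)^2,\qquad\nm{J_yg_\kappa[\mathbf c]}\le50\nm{\mathbf c}\kappa(y)^2 .
\end{equation}
Let $B(\kappa)$ be the set of integers at distance less than $3$ from $\{j\beta:|j|\le3(n-1)\}+\{0,\pm F\}$. It contains $0$ and the spectrum of every $g_\kappa[\mathbf c]$. It lies in $[-7F,7F]$ and has at most $108n$ elements.

The \emph{cell} of $t\in S$ is the closed set of $y\in\T$ for which $t$ is a nearest point of $S$.

\begin{proposition}\label{prop:block}
For every $\varrho\in(0,1)$ there is an integer $a\ge255$ with the following property. Let $1\le s\le M$ and $F=\lceil a^3\sqrt s\,M\rceil$, and let $\bar\kappa=\E\kappa^3$ for a random kernel of order $a^3s$. There is a random set of integers $B\subset[-7F,7F]$, with $0\in B$ and $|B|\le432a^6s$, such that for every nonempty $(s,M)$-sparse $S\subset\T$:
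\begin{itemize}
\item[(i)] On an event of probability at least $3/4$, called success, there is a linear map $\mathcal I$ from $(\C^2)^S$ to the trigonometric polynomials with spectrum in $B$, such that $J_t\mathcal I\mathbf c=\mathbf c_t$ for $t\in S$ and $\nm{\mathcal I\mathbf c}_\infty\le16s\nm{\mathbf c}$.
\item[(ii)] Write $\mathcal I\theta$ for the image of $((\theta_t,0))_{t\in S}$. For $t\in S$ and $y$ in the cell of $t$, put
\[
X(t,y)=\sup_{\nm\theta_\infty\le1}\big|\mathcal I\theta(y)-\theta_t\,\bar\kappa(y-t)\big|
\]
on success, and $X(t,y)=0$ otherwise. Then $\E\exp X(t,y)\le\exp\varrho$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the set $B$.} Put $b=102$ and
\[
u_i=sa^{-6(i-1)},\qquad n_i=\lceil a^{2i+1}u_i\rceil,\qquad L_i=a^{3i},
\]
and let $i_*$ be the last index with $u_{i_*}\ge1$. For $i\le i_*$ we have $16\le n_i\le n_1=a^3s\le F$. Draw independent random kernels $\kappa_{i,l}$ of order $n_i$, for $1\le i\le i_*$ and $1\le l\le L_i$, and let $B=\bigcup_{i,l}B(\kappa_{i,l})$. Then
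\[
|B|\le108\sum_iL_in_i\le216s\sum_{i\ge1}a^{7-i}\le432a^6s .
\]
This set does not depend on $S$.

\emph{Step 2: the active points.} We define sets $U_i\subset S$ with $|U_i|\le u_i$, each depending only on the kernels of earlier rounds. Start with $U_1=S$. Let $U_{i,l}$ be the set of points isolated in $U_i$ by $\kappa_{i,l}$. For $t\in S$ put
\[
Z_{i,l}(t,y)=\sum_{t'\in U_{i,l}\setminus\{t\}}\kappa_{i,l}(y-t')^2\le2,\qquad Y_{i,l}(t)=\mathbf 1_{\{t\in U_i\setminus U_{i,l}\}}+50Z_{i,l}(t,t)\le b-1 .
\]
Let $\bar Z_i$ and $\bar Y_i$ be their averages over $l$, and let
\[
V_i=\{t\in S:\bar Y_i(t)>a^{-i}\}.
\]
If $|V_i|\le u_{i+1}$, set $U_{i+1}=V_i$. Otherwise set $U_{i+1}=\emptyset$. Success means that $|V_i|\le u_{i+1}$ for all $i\le i_*$. It implies $V_{i_*}=\emptyset$.

Let $\E_i$ denote expectation conditional on the rounds before $i$. A point $y$ in the cell of $t$ is at distance at least $1/M$ from the other points of $S$, and $(M/2F)^2\le1/n_i$. Lemma \ref{lem:kernel}(ii) therefore gives
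\[
\E_i\sum_{t'\in U_i\setminus\{t\}}\kappa_{i,l}(y-t')\le\frac{5u_i}{n_i}\le5a^{-2i-1}.
\]
This sum dominates $Z_{i,l}(t,y)$, and for $y=t$ it dominates $Y_{i,l}(t)/51$. As $a\ge255$,
\begin{equation}\label{eq:means}
\E_iZ_{i,l}(t,y)\le a^{-2i},\qquad\E_iY_{i,l}(t)\le a^{-2i}.
\end{equation}
Given the earlier rounds, the variables with different $l$ are independent. Using $\exp z\le1+2z$ on $[0,1]$ and Markov's inequality, we get
\begin{equation}\label{eq:V}
\Prob(t\in V_i)\le\exp\big(-L_i(a^{-i}-2a^{-2i})/b\big)\le\exp(-a^i).
\end{equation}
By Markov's inequality again, failure has probability at most $\sum_{i\ge1}a^{6i}\exp(-a^i)$. This is less than $1/4$ for large $a$.

\emph{Step 3: the interpolant.} Let $Jg=(J_tg)_{t\in S}$, and define
\[
H_i\mathbf c=\frac1{L_i}\sum_l\sum_{t\in U_{i,l}}g_{\kappa_{i,l}}[\mathbf c_t](\,\cdot-t),\qquad\Pi_0=\Id,\qquad\Pi_i=(\Id-JH_i)\Pi_{i-1}.
\]
By \eqref{eq:g} and Lemma \ref{lem:kernel}(iii), $\nm{H_i\mathbf c}_\infty\le4\nm{\mathbf c}$ and
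\begin{equation}\label{eq:step}
\nm{(\mathbf c-JH_i\mathbf c)_t}\le\mathbf 1_{\{t\notin U_i\}}\nm{\mathbf c_t}+\bar Y_i(t)\nm{\mathbf c}.
\end{equation}
In particular $\nm{\Pi_i}\le b^i$. On success, induction on $i$ gives
\[
\nm{(\Pi_i\mathbf c)_t}\le\nm{\mathbf c}\sum_{j=1}^ib^{j-1}a^{-j}\qquad\text{for }t\notin V_i .
\]
Indeed, apply \eqref{eq:step} to $\Pi_{i-1}\mathbf c$. The second term is at most $a^{-i}b^{i-1}\nm{\mathbf c}$. The first is present only if $i\ge2$ and $t\notin V_{i-1}$, and then the induction hypothesis applies.

Since $V_{i_*}=\emptyset$, we conclude that $\nm{\Pi_{i_*}}\le1/(a-b)\le2/a$. Set
\[
\mathbf c'=(\Id-\Pi_{i_*})^{-1}\mathbf c,\qquad\mathcal I\mathbf c=\sum_{i\le i_*}H_i\Pi_{i-1}\mathbf c' .
\]
Then $\nm{\mathbf c'}\le2\nm{\mathbf c}$ and $\nm{\mathbf c'-\mathbf c}\le4\nm{\mathbf c}/a$. The identity $JH_i\Pi_{i-1}=\Pi_{i-1}-\Pi_i$ gives $J\mathcal I\mathbf c=\mathbf c$. Also $\nm{\mathcal I\mathbf c}_\infty\le16b^{i_*-1}\nm{\mathbf c}\le16s\nm{\mathbf c}$. This proves (i).

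\emph{Step 4: the exponential moment.} Fix $t$ and $y$. Split the terms of $\mathcal I\theta(y)$ into those centred at $t$ in round $1$, those centred elsewhere, and those centred at $t$ in later rounds. By \eqref{eq:g}, $X(t,y)\le8/a+X_1+X_2+X_3$, where
\begin{gather*}
X_1=\Big|\frac1{L_1}\sum_l\mathbf 1_{\{t\in U_{1,l}\}}\kappa_{1,l}(y-t)^3-\bar\kappa(y-t)\Big|,\\
X_2=4\sum_ib^{i-1}\bar Z_i(t,y),\qquad X_3=4\sum_ib^i\,\mathbf 1_{\{t\in V_i\}}.
\end{gather*}
We have $X_1\le1$ and, by \eqref{eq:means}, $\E X_1\le a^{-2}+L_1^{-1/2}$. Hence $\E\exp(3X_1)\le1+C/a$.

Since $24b^{i-1}\le L_i$, conditional independence and \eqref{eq:means} give $\E_i\exp(12b^{i-1}\bar Z_i)\le\exp(24b^{i-1}a^{-2i})$. Conditioning round by round,
\[
\E\exp(3X_2)\le\exp\Big(24\sum_{i\ge1}b^{i-1}a^{-2i}\Big).
\]
If $i$ is the last index with $t\in V_i$, then $X_3\le8b^i$. So \eqref{eq:V} gives
\[
\E\exp(3X_3)\le1+\sum_{i\ge1}\exp(24b^i-a^i).
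\]
These three bounds depend only on $a$, and tend to $1$ as $a\to\infty$. H\"older's inequality now gives (ii) for large $a$.
\end{proof}

A \emph{$\zeta$-perturbation} of $S\subset\T$ is a set obtained by moving each point of $S$ by at most $\zeta$.

\begin{lemma}\label{lem:avg}
There are absolute constants $\varrho\le1/8$ and $c_1\le1/2$ such that the following holds with $\zeta=c_1M^{-4}$. Let $B_1,\dots,B_Q$ be independent copies of the set in Proposition \ref{prop:block}, and let $S$ be nonempty and $(s,M)$-sparse. With probability at least $1-CM^4\exp(-\varrho Q)$, there is $\mathcal G\subset\{1,\dots,Q\}$ with $|\mathcal G|\ge Q/2$ such that every $\zeta$-perturbation $S'\subset\Z_N$ of $S$ admits vectors $\phi_r[\theta]$, $r\in\mathcal G$, with spectrum in $B_r$ modulo $N$ that satisfy \eqref{eq:H}.
\end{lemma}

\begin{proof}
The constant $\varrho$ is chosen at the end, in terms of $c_0$ only. It determines $a$, and $c_1$ is chosen last.

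Let $\mathcal G$ be the set of copies that succeed for $S$. By Hoeffding's inequality, $|\mathcal G|\ge Q/2$ except with probability $\exp(-Q/8)$. Take a $\zeta$-net in each cell of $S$; this gives at most $CM^4$ pairs $(t,y_0)$. For each pair, Proposition \ref{prop:block}(ii) shows that $\sum_{r\le Q}X_r(t,y_0)\le2\varrho Q$ except with probability $\exp(-\varrho Q)$. So, with the stated probability, $|\mathcal G|\ge Q/2$ and $\avg_rX_r(t,y_0)\le4\varrho$ for all pairs. We work on this event.

Let $S'$ be obtained by moving each $t$ to $t'$, and let $J'g=(J_{t'}g)_{t\in S}$. Bernstein's inequality gives $\nm{J'\mathcal I_r-\Id}\lesssim sF\zeta$. For small $c_1$, the map $\mathcal I_r'=\mathcal I_r(J'\mathcal I_r)^{-1}$ therefore exists, interpolates values and derivatives on $S'$, and satisfies $\nm{\mathcal I_r'-\mathcal I_r}\lesssim s^2F\zeta$.

The endpoints of the cells move by at most $\zeta$. So any $y$ in the cell of $t'$ is within $2\zeta$ of a net point $y_0$ in the cell of $t$. By Bernstein's inequality, replacing $(\mathcal I_r,t,y_0)$ by $(\mathcal I_r',t',y)$ changes $X_r$ by $O(s^2F\zeta)$. As $s^2F\le2a^3M^4$, this is at most $\varrho$ for small $c_1$. Hence
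\begin{equation}\label{eq:close}
\avg_r\big|\mathcal I_r'\theta^r(y)-\theta^r_{t'}\,\bar\kappa(y-t')\big|\le5\varrho\qquad\text{whenever }\nm{\theta^r}_\infty\le1\text{ and $y$ is in the cell of }t'.
\end{equation}
In particular $\avg_r|\mathcal I_r'\theta^r|\le2$ on $\T$. Let $\phi_r[\theta]$ be the restriction of $\mathcal I_r'\theta$ to the grid.

To prove the second part of \eqref{eq:H}, fix $y$ in the cell of $t'$. Choose unimodular $\lambda_r$ with $\lambda_r(\mathcal I_r'\theta^r(y)-\theta^r_{t'})\ge0$, and put $P=\avg_r\lambda_r\mathcal I_r'\theta^r$. Then $P$ has degree at most $7F$, $\nm P_\infty\le2$ and $P'(t')=0$. Thus
\[
\avg_r|\mathcal I_r'\theta^r(y)-\theta^r_{t'}|=P(y)-P(t')\lesssim\min\{1,F\tn{y-t'}\}^2 .
\]

For the first part, put $G(z)=\avg_r\mathcal I_r'\theta(t'+z/F)-\theta_{t'}\bar\kappa(z/F)$. Then $G(0)=G'(0)=0$ and $|G'''|\le3(14\pi)^3$. By \eqref{eq:close}, $|G(z)|\le5\varrho$ while $t'+z/F$ is in the cell of $t'$, a range which includes $|z|\le1$. Taylor's formula at $z=\varrho^{1/3}$ gives $|G''(0)|\lesssim\varrho^{1/3}$. Using Taylor's formula for $|z|\le\varrho^{1/3}$ and the bound $5\varrho$ for larger $|z|$, we obtain
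\[
|G(z)|\le C'\varrho^{1/3}\min\{1,z^2\}
\]
throughout the cell, with $C'$ independent of $\varrho$ and $a$. By Lemma \ref{lem:kernel}(ii), $0\le\bar\kappa(y)\le1-c_0\min\{1,F\tn y\}^2$. Choosing $\varrho$ with $C'\varrho^{1/3}\le c_0/2$ gives the first part of \eqref{eq:H}.
\end{proof}

\subsection{Reducing the number of supports}

The set $\Delta_1$ may have $N$ different columns. The next lemma uses the sparsity of the rows to replace them by perturbations of a small family.

\begin{lemma}\label{lem:patterns}
Let $x\in\C^{N\times N}$, let $(\Delta_1,\Delta_2)$ be admissible, and let $0<\zeta\le1/(2M_1)$. There are a family $\mathcal F$ of at most $Cs_2/\zeta$ columns of $\Delta_1$ and sets $S_1,\dots,S_N\subset\Z_N$, each a $\zeta$-perturbation of a member of $\mathcal F$, such that
\[
\sum_j\sum_{k\notin S_j}|(\tilde D_1x)_{k,j}|\le3\sigma .
\]
The same holds with the two directions exchanged.
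\end{lemma}

\begin{proof}
If $\zeta N<4$, take all columns of $\Delta_1$. Otherwise let $\ell=\lfloor\zeta N/4\rfloor$, so that $N/\ell\le8/\zeta$. Let $\sigma_j^{\rm col}$ be the $\ell^1$ norm of column $j$ of $P_{\Delta_1^c}\tilde D_1x$, and let $\sigma_k^{\rm row}$ be that of row $k$ of $P_{\Delta_2^c}\tilde D_2x$.

Divide the row indices into intervals with lengths between $\ell$ and $2\ell$. In the $b$th interval choose $k_b$ minimizing $\sigma_k^{\rm row}$. Then
\begin{equation}\label{eq:rows}
\ell\sum_b\sigma_{k_b}^{\rm row}\le\sum_k\sigma_k^{\rm row}.
\end{equation}
The cyclic arcs $A_b=(k_{b-1},k_b]$ have length at most $\zeta N$, so each contains at most one point of any column of $\Delta_1$.

Divide the column indices into $\lceil N/\ell\rceil$ intervals of length at most $\ell$. Make a further cut between $j-1$ and $j$ whenever $(k_b,j)\in\Delta_2$ for some $b$. This gives at most $Cs_2/\zeta$ intervals $I$. In each of them choose $j_I$ minimizing $\sigma_j^{\rm col}$, and let $\mathcal F$ consist of the columns $j_I$ of $\Delta_1$. For $j\in I$, form $S_j$ from column $j_I$ of $\Delta_1$ by moving each point to the point of column $j$ of $\Delta_1$ in the same arc $A_b$, if there is one.

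Put $G_b(j)=x_{k_b,j}-x_{k_{b-1},j}=\sum_{k\in A_b}(\tilde D_1x)_{k,j}$, and let $\sigma_{b,I}$ be the part of $\sigma_{k_b}^{\rm row}$ coming from the columns in $I$. Because of the further cuts,
\[
\sum_b|G_b(j)-G_b(j_I)|\le2\sum_b\sigma_{b,I}\qquad\text{for }j\in I .
\]
Suppose that $(t,j)\in\Delta_1$ with $t\in A_b\setminus S_j$. Then $A_b$ contains no point of column $j_I$ of $\Delta_1$. So $|(\tilde D_1x)_{t,j}|$ is at most $|G_b(j)-G_b(j_I)|$ plus the parts of $\sigma_j^{\rm col}$ and $\sigma_{j_I}^{\rm col}$ coming from $A_b$. Different such $t$ lie in different arcs. Adding the entries outside $\Delta_1$, and using $\sigma_{j_I}^{\rm col}\le\sigma_j^{\rm col}$, we get
\[
\sum_{k\notin S_j}|(\tilde D_1x)_{k,j}|\le3\sigma_j^{\rm col}+2\sum_b\sigma_{b,I}.
\]
Sum over $j$, and use $|I|\le\ell$ and \eqref{eq:rows}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $i=1,2$ let $Q=\lceil C_1\log(2sM_i/\epsilon)+16/\gamma\rceil$, with $C_1$ a large absolute constant. Draw independently sets $B_1,\dots,B_Q$ as in Lemma \ref{lem:avg}, for the parameters $(s_i,M_i)$, and numbers $\alpha_1,\dots,\alpha_Q$ uniform in $[0,1]$. Define
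\[
\Omega_i=\bigcup_{r=1}^Q\big(B_r+\{0,\pm\lfloor N\alpha_r\rfloor\}\big)\pmod N .
\]
Then \eqref{eq:count} holds.

For an integer $d\ge1$ put $\lambda_d=2^{-9}d^{-8/Q}$. The numbers $d\alpha_r$ are independent and uniform modulo $1$. The probability that $\tn{d\alpha_r}\le\lambda_d$ for at least $Q/4$ indices $r$ is therefore at most
\[
2^Q(2\lambda_d)^{Q/4}=2^{-Q}d^{-2}.
\]
Outside an event of probability $2^{1-Q}$, this happens for no $d$. Every $\mathcal G$ with $|\mathcal G|\ge Q/2$ then satisfies $\avg_r\tn{d\alpha_r}^2\ge\lambda_d^2/2\ge2^{-19}d^{-\gamma}$, which is \eqref{eq:dioph}.

Apply Lemma \ref{lem:patterns} in direction $i$ with $\zeta=c_1M_i^{-4}$. The resulting family has at most $CsM_i^4$ members and does not depend on $\Omega$. Apply Lemma \ref{lem:avg} to each member. The total failure probability in direction $i$ is at most
\[
CsM_i^8\exp(-\varrho Q)+2^{1-Q}\le\epsilon/2 .
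\]
The sets $S_j$ are nonempty and have separation at least $2/M_i-2\zeta\ge1/M_i$. Outside the failure event, Lemma \ref{lem:mod} shows that $\Omega_i$ certifies all of them, with an absolute $K$ and with $F_i\lesssim\sqrt{s_i}\,M_i$. Proposition \ref{prop:dual}, with $\sigma'\le6\sigma$, gives \eqref{eq:err1} and \eqref{eq:err2}.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $f\in\mathbb R^N$ let $x[f]_{k,j}=f_{k+j}$. Then $\tilde D_1x[f]=\tilde D_2x[f]=x[Df]$, so $\nm{x[f]}_{TV}=2N\nm{Df}_1$. The transform $\tilde Ax[f]$ equals $N(Af)_n$ at $(n,n)$ and vanishes off the diagonal. Thus the data are equivalent to $P_{\Omega_1\cup\Omega_2}Af$.

Let $s'=\lfloor s/2\rfloor$ and $\ell=\lfloor N/(4s')\rfloor$, so that $\ell\ge N/(4s)\ge\max\{256,2N/M\}$. Call a \emph{pattern} the indicator of a set
\[
\bigcup_{i=0}^{s'-1}\big[\,4i\ell,\ (4i+1)\ell+a_i\big),\qquad a\in\{0,\dots,\ell-1\}^{s'}.
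\]
If $f$ is a pattern, then $\nm{Df}_1=2s'$, and the supports of $\tilde D_1x[f]$ and $\tilde D_2x[f]$ form an admissible pair.

(i) A Hamming ball of radius $s'/2$ contains at most $2^{s'}\ell^{s'/2}$ words $a$. Greedy selection gives a set $\mathcal X$ of patterns with $\nm{D(f-f')}_1\ge s'$ for distinct members, and
\[
|\mathcal X|\ge(\sqrt\ell/2)^{s'}\ge\ell^{3s'/8}\ge8 .
\]
Put $b=13(1+\Lambda)$. Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and choose $\lambda>0$ such that $\lambda\nm{Dg}_1\le2s'/b$ with probability at least $3/4$. Let $f_1,\dots,f_L$ be uniform in $\mathcal X$, with $g$, $\Omega$ and the $f_i$ independent. Let $\xi$ be the data of $x[f]$ for
\[
f=\sum_{i=1}^Lb^{-i}f_i+b^{-L}\lambda g .
\]

Given $\Omega$, $\xi$ and $f_1,\dots,f_{i-1}$, linearity lets us compute the data of $x[f_i+r_i]$, where
\[
f_i+r_i=b^i\Big(f-\sum_{l<i}b^{-l}f_l\Big).
\]
With probability at least $1/2$, we have $\nm{Dr_i}_1\le6s'/b$ and the valid estimate holds for this image, with the admissible pair of $f_i$. The reconstruction then satisfies
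\[
\nm{\hat x-x[f_i]}_{TV}\le12(1+\Lambda)Ns'/b<Ns',
\]
so it determines $f_i$. By Fano's inequality and the chain rule, the mutual information between $(f_1,\dots,f_L)$ and $\xi$, given $\Omega$, is at least
\[
L\big(\tfrac12\log|\mathcal X|-\log2\big)\ge\tfrac L6\log|\mathcal X| .
\]

On the other hand, $\xi$ is equivalent to the orthogonal projection of $f$ onto a real subspace of dimension at most $2m$, and $\nm{\sum_ib^{-i}f_i}_2^2\le N$. The capacity bound for the Gaussian channel shows that this mutual information is at most $m\log(1+Nb^{2L}/\lambda^2)$. Dividing by $L$ and letting $L\to\infty$ gives
\[
2m\log b\ge\tfrac16\log|\mathcal X|\gtrsim s\log(N/s).
\]

(ii) We may assume $N\ge4W$, since otherwise $\sqrt N/W\le2$. Take patterns $f,f'$ such that $f'-f$ is the indicator of a single pixel $t$. Let $V$ be the de la Vall\'ee Poussin kernel, which has degree at most $2W$, coefficients equal to $1$ on $[-W,W]$, and $\nm V_{L^1}\le3$. Put $g_k=V((k-t)/N)/N$. Then $x[f+g]$ and $x[f']$ have the same data. Bernstein's inequality in $L^1$ gives
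\[
\nm{x[g]}_{TV}\le2\nm{V'}_{L^1}\le24\pi W .
\]
With positive probability the valid estimate holds for both images. The image $x[f']$ has model error zero, so the common reconstruction is $x[f']$. The image $x[f+g]$ has model error at most $24\pi W$. Therefore
\[
2\sqrt N-24\pi W\le\nm{\tilde Dx[f'-f-g]}_2\le24\pi W\Lambda .\qedhere
\]
\end{proof}

\section{Conclusion}

For images with separated edges, the loss of stability on fine grids in Theorem \ref{thm:poon} is caused by the placement of the lines, and not by their number. When the low frequency lines are accompanied by suitable translates, anisotropic total variation minimization recovers the gradient in $\ell^p$, for each $p>1$, with a number of lines and an error constant that are both independent of the resolution. At $p=1$ a power $(N/M)^\gamma$ must remain, and the cost $s/\gamma$ of lowering its exponent is optimal. We have not determined whether this power is also necessary for the $\ell^2$ error of the image, nor whether the count \eqref{eq:count} suffices for all images simultaneously.

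\end{document}
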